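# A Short Analysis of Agnostic Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the guarantees that Balcan, Beygelzimer and Langford established for their algorithm $A^2$: correctness under arbitrary noise, a fall-back to passive learning, and exponential label savings for thresholds and for homogeneous linear separators under the uniform distribution. A round of $A^2$ continues only if two tests both fail. When the two failures are combined, the mass of the sampling region cancels and a lower bound on the width of the confidence intervals remains. This one step replaces the separate noise regimes of earlier analyses. It also gives the original label bound for linear separators in $\mathbb R^d$ at noise rates up to $\epsilon$, in place of $\epsilon/(16\sqrt d)$.

*Key words:* Active Learning, Agnostic Setting, Label Complexity, Linear Separators.

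## 1 Introduction

An active learner sees unlabeled examples for free and pays for the labels it requests. If some hypothesis is perfect, the learner can discard every hypothesis that makes a mistake and request labels only where the remaining ones disagree [3]. For thresholds on a line, this reaches error $\epsilon$ with about $\ln(1/\epsilon)$ labels, where a passive learner needs about $1/\epsilon$.

Balcan, Beygelzimer and Langford [2] showed that such savings survive noise of arbitrary form. Their algorithm $A^2$ discards hypotheses by comparing confidence intervals. Run with the VC bound, it finds a hypothesis whose error is within $\epsilon$ of the best error $\eta$ in the class, and it never needs many more labels than passive learning. Their analysis culminates in Theorem 4.4 of [2]. For homogeneous linear separators under the uniform distribution on the unit sphere of $\mathbb R^d$, with $\eta<\epsilon/(16\sqrt d)$, it bounds the number of labels by
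$$O\Big(d\Big(d\ln d+\ln\frac1{\delta'}\Big)\ln\frac1\epsilon\Big).$$
Here $\delta'$ is the failure probability $\delta$ divided by a polynomial in $d$, $\ln\frac1\epsilon$ and $\ln\frac1\delta$. We derive this theorem and the three threshold theorems of [2] from one deterministic lemma, whose proof takes a few lines.

**Previous Work on the Analysis of $A^2$** The proofs in [2] take each class and each kind of noise in turn. They choose a radius around the best hypothesis and bound the noise rate conditioned on the sampling region. They then choose a precision that eliminates everything outside that radius. Hanneke [5] made this argument general by introducing the disagreement coefficient $\theta$. His proof, the shortest general one we know for $A^2$, has two regimes. While the sampling region is large compared with $\theta\eta$, elimination halves it. Afterwards the conditional noise is too high, and the stopping rule is used instead. He gave a further analysis for Tsybakov noise in [6]. The lecture notes [10] treat a variant of $A^2$ when the target accuracy is proportional to $\eta$.

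Other algorithms have better label bounds [4,7,9,13]. Their analyses use variance-sensitive deviation inequalities, typically with an induction showing that the excess error of the surviving hypotheses falls on a prescribed schedule.

Two ideas used here come from this literature. Measuring disagreement on the level sets of the excess error is the viewpoint of Koltchinskii [9], and it is closely related to [5,6]. Soltani Moakhar et al. [11] draw information from a failure to halve: their algorithm infers that the noise is high and switches to a separate estimation phase.

**Our Contributions** The new step is Lemma 4.1. We do not try to decide which of the two tests will end a round. We suppose that both fail, and the failure of the stopping test supplies exactly the hypothesis needed to use the failure of the halving test. The argument needs no elimination radius, conditional noise rate, case distinction or error schedule. The noise rate $\eta$ plays no part in it.

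The correctness and fall-back arguments follow [2] in outline, and we give them in full. The only outside theorem needed for the main result is the VC inequality, which defines the confidence intervals of the algorithm. The statements correspond as follows.

| Statement in [2] | Here | Range covered here |
|---|---|---|
| Theorem 3.1 (correctness) | Theorem 3.1 | all classes and distributions |
| Theorem 3.2, Corollary 3.3 (fall-back) | Theorem 3.2, Corollary 3.3 | every run |
| Theorems 4.1–4.3 (thresholds) | Theorem 4.3 | every $\eta$ and every marginal |
| Theorem 4.4 (linear separators) | Theorem 4.4 | every $\eta$, with the same bound for $\eta\le\epsilon$ |

Two side statements of [2] need small repairs. Neither affects the results for the VC bound beyond a constant factor.

(1) Correctness is claimed there for every legal confidence subroutine. This fails for an artificial subroutine (Appendix B). It holds for the VC bound as it stands, and for every legal subroutine once its confidence parameter is squared.

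(2) The fall-back count in [2] leaves out the overshoot of the last batch of labels in a round. Including it costs a factor of 3 (Note 2).

**Structure of This Paper** Section 2 fixes notation. Section 3 describes $A^2$ and proves correctness and the fall-back bound. Section 4 proves the lemma and the speedups, and Section 5 concludes.

## 2 Preliminaries

Instances are drawn from a distribution $D$ on $X$ and receive labels in $\{-1,1\}$ from a possibly randomized oracle. Write $\mathrm{err}(h)=\Pr[h(x)\ne y]$. Let $h^*$ minimize the error over the class $H$, and put $\eta=\mathrm{err}(h^*)$. A hypothesis in $H$ is *$\epsilon$-optimal* if its error is at most $\eta+\epsilon$. Throughout,
$$0<\epsilon<\tfrac12,\qquad 0<\delta<1,\qquad L=\lceil\log_2(1/\epsilon)\rceil\ge2 .$$

For $V\subseteq H$, let $\mathrm{DIS}(V)$ be the set of instances on which two members of $V$ differ, and let $\Delta(V)=D(\mathrm{DIS}(V))$. We keep the conventions of [2]: unlabeled data is free, so $\Delta(V)$ is available to the learner, the sets that occur are measurable, and the minima are attained.

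The algorithm calls a subroutine that maps a labeled sample $S$ and a parameter $\gamma\in(0,\frac12)$ to an interval $[\mathrm{LB}(h),\mathrm{UB}(h)]$ for each $h\in H$. On the empty sample the interval is $[0,1]$.

**Definition 1** *The subroutine is* legal *if, for every distribution on labeled examples, every sample size and every $\gamma$, the intervals computed from an i.i.d. sample all contain the corresponding true errors with probability at least $1-\gamma$. It is* strongly legal *if this probability is at least $1-\gamma^2$.*

A legal subroutine becomes strongly legal when it is called with $\gamma^2$ in place of $\gamma$.

To count labels we use a positive integer $m(w,\gamma)$, nonincreasing in both arguments, such that all intervals have width at most $w$ whenever $|S|\ge m(w,\gamma)$. If $H$ has VC dimension $v\ge1$, the VC bound used in [2] is strongly legal and has
$$m(w,\gamma)=O\Big(\frac1{w^2}\Big(v\ln\frac2w+\ln\frac1\gamma\Big)\Big),\qquad 0<w\le1. \tag{1}$$
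See Appendix A. All constants in our $O(\cdot)$ bounds are absolute.

The distribution and the noise enter the analysis through one number, which the algorithm does not need to know.

**Definition 2** *Let $H[t]=\{h\in H:\mathrm{err}(h)\le\mathrm{err}(h^*)+t\}$. The* spread *is the least $\Lambda\ge1$ such that*
$$\Delta(H[t])\le\Lambda t\qquad\text{for all }t>\epsilon. \tag{2}$$

Since $\Delta\le1$, we always have $\Lambda\le1/\epsilon$.

## 3 The $A^2$ Algorithm

The following is Algorithm 1 of [2], with its repeated stopping test written once.

> **Algorithm $A^2$**
>
> Set $V\leftarrow H$. For rounds $i=0,1,2,\dots$:
>
> 1. Set $R\leftarrow\mathrm{DIS}(V)$, $r\leftarrow D(R)$ and $S\leftarrow\emptyset$. If $r\le\epsilon$, return any $h\in V$.
> 2. Repeat the following *pass*.
>    - (a) Draw $2|S|+1$ new instances from $D$ conditioned on $R$, request their labels, and add them to $S$.
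>    - (b) Set $V'\leftarrow\{h\in V:\mathrm{LB}(h)\le\min_V\mathrm{UB}\}$.
>    - (c) *Stopping test.* If $r(\min_V\mathrm{UB}-\min_V\mathrm{LB})\le\epsilon$, return a minimizer of $\mathrm{UB}$ over $V$.
>    - (d) *Halving test.* If $\Delta(V')<r/2$, set $V\leftarrow V'$ and go to the next round.
>
> A counter $k$ starts at 1. It increases by one at the start of each round and just before each execution of (b) or (c). These two steps compute their intervals from $S$ with parameter $\delta_k=\frac{\delta}{k(k+1)}$.

Let $\mathrm{err}_R$ denote the error conditioned on $x\in R$. The members of $V$ agree outside $R$, so
$$\mathrm{err}(h)-\mathrm{err}(h')=r\big(\mathrm{err}_R(h)-\mathrm{err}_R(h')\big)\qquad\text{for }h,h'\in V. \tag{3}$$
Call a run *valid* if every interval computed in it contains the corresponding $\mathrm{err}_R(h)$. We will twice use the fact that $\min_V\mathrm{UB}-\min_V\mathrm{LB}\le w$ when all intervals have width at most $w$.

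### 3.1 Correctness

**Theorem 3.1** (Correctness) *On a valid run, $h^*$ is never eliminated and any returned hypothesis is $\epsilon$-optimal. With a strongly legal subroutine, the run is valid with probability at least $1-\delta$.*

*Proof:* If $h^*\in V$, then (3) gives
$$\mathrm{LB}(h^*)\le\mathrm{err}_R(h^*)\le\mathrm{err}_R(h)\le\mathrm{UB}(h)$$
for every $h\in V$, so $h^*\in V'$. A hypothesis returned in step 1 has excess error at most $r\le\epsilon$. By (3), one returned in step (c) has excess error at most $r(\min_V\mathrm{UB}-\min_V\mathrm{LB})\le\epsilon$.

Now condition on the history up to the start of round $i$, where the counter has some value $s\ge3i+2$. The samples of this round are prefixes of one i.i.d. sequence. For each $k>s$, the length of the prefix that this round would use with $\delta_k$ is already determined. So the round computes a wrong interval with probability at most
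$$\sum_{k>s}\delta_k^2\le\Big(\sum_{k>s}\delta_k\Big)^2=\frac{\delta^2}{(s+1)^2}\le\frac{\delta^2}{9(i+1)^2}.$$
The sum over $i\ge0$ is less than $\delta^2\le\delta$. ∎

**Note 1** For a subroutine that is merely legal, the same computation gives failure probability at most $\delta(1+\ln L)/3$, since at most $L$ rounds request labels. The bound $\sum_k\delta_k$ used in [2] overlooks that the data decide which round the $k$th evaluation belongs to.

### 3.2 Fall-back Analysis

**Theorem 3.2** *Let $N$ be a positive integer with $N>2L(3+\ln m(\epsilon,\delta_N))$, and put $\delta'=\delta_N$. Every run halts with $k<N$. Only rounds $i<L$ request labels, and round $i$ requests fewer than $3m(2^i\epsilon,\delta')$. If $m(2w,\delta')\le m(w,\delta')/2$ for $w<\frac12$, the total is less than $6m(\epsilon,\delta')$.*

*Proof:* Round $i$ has $r\le2^{-i}$ and requests labels only if $r>\epsilon$, which forces $i<L$.

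Consider the part of the run in which $k\le N$, so that $\delta_k\ge\delta'$. Once $|S|\ge m(2^i\epsilon,\delta')$, all widths are at most $\epsilon/r$ and the stopping test succeeds. A pass takes $|S|$ to $3|S|+1$, so $|S|$ stays below $3m(2^i\epsilon,\delta')$.

After $j$ passes $|S|\ge3^{j-1}$, so a round has at most $2+\ln m(\epsilon,\delta')$ passes. Hence
$$k\le1+(L+1)+2L\big(2+\ln m(\epsilon,\delta')\big)<N,$$
and the part considered is the whole run. The last claim follows by summing a geometric series. ∎

**Corollary 3.3** *With the VC bound one can take $\ln(1/\delta')=O(\ln(vL/\delta))$, and every run requests $O\big(\epsilon^{-2}(v\ln\frac1\epsilon+\ln\frac1\delta)\big)$ labels.*

*Proof:* Put $M=vL/\delta$. By (1), the quantity that $N$ must exceed is $O(M(M+\ln N))$. So $N=\lceil CM^2\rceil$ works for a large absolute constant $C$. Now sum the bounds for the rounds using (1). ∎

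**Note 2** Without the overshoot of each round's last batch, our count is the $2m(\epsilon,\delta')$ stated in [2], whose condition on $N$ agrees with ours up to a constant factor. The overshoot does occur. With two constant hypotheses and fair-coin labels, a valid run has only one round. If one sample size falls just short of what the stopping test needs, the next is nearly three times what it needs.

## 4 Active Learning Speedups

**Lemma 4.1** *On a valid run, suppose that all intervals computed in some pass have width at most $w$, and that both tests fail in that pass. Then $w\ge1/(4\Lambda)$.*

*Proof:* Since $h^*\in V$, every $h\in V'$ satisfies
$$\mathrm{err}_R(h)-w\le\mathrm{LB}(h)\le\mathrm{UB}(h^*)\le\mathrm{err}_R(h^*)+w.$$
By (3), $V'\subseteq H[2rw]$. The stopping test failed, so $rw>\epsilon$ and (2) applies with $t=2rw$. The halving test failed, so
$$\frac r2\le\Delta(V')\le\Delta(H[2rw])\le2\Lambda rw.$$
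Divide by $r$. ∎

**Theorem 4.2** *Let $H$ have VC dimension $v$, and run $A^2$ with the VC bound. For every distribution and oracle, with probability at least $1-\delta$ it returns an $\epsilon$-optimal hypothesis after requesting at most*
$$3L\,m\Big(\frac1{5\Lambda},\delta'\Big)=O\Big(\Lambda^2\Big(v\ln(2\Lambda)+\ln\frac L\delta\Big)L\Big)$$
*labels.*

*Proof:* By Theorem 3.1 it suffices to consider a valid run. By Theorem 3.2, at most $L$ rounds request labels, and every parameter used is at least $\delta'$. By Lemma 4.1, a round ends once $|S|\ge m(\frac1{5\Lambda},\delta')$, so it requests fewer than three times that many labels. Apply (1) and Corollary 3.3. ∎

It remains to bound $\Lambda$ in the two examples. Let
$$B(\rho)=\{h\in H:\Pr[h(x)\ne h^*(x)]\le\rho\}.$$
Wherever $h$ and $h^*$ differ, one of them errs. Therefore, with $q=1+\eta/\epsilon$,
$$H[t]\subseteq B(2\eta+t)\subseteq B(2qt)\qquad\text{for }t>\epsilon. \tag{4}$$
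The estimates of $\Delta(B(\rho))$ below are standard [2,5], and we include their proofs.

### 4.1 Threshold Functions

**Theorem 4.3** *Let $H$ be the class of thresholds on an interval, let $D$ be arbitrary, and let $q=1+\eta/\epsilon$. With probability at least $1-\delta$, $A^2$ with the VC bound returns an $\epsilon$-optimal hypothesis after*
$$O\Big(q^2L\ln\frac{qL}\delta\Big)$$
*label requests. If $\Pr[y\ne h^*(x)\mid x]\le\beta<\frac12$ for all $x$, the same holds with $q=1/(1-2\beta)$.*

*Proof:* For the thresholds $h\in B(\rho)$ on one side of $h^*$, the sets $\{h\ne h^*\}$ are nested intervals of mass at most $\rho$. Their union therefore has mass at most $\rho$. Thus $\Delta(B(\rho))\le2\rho$, and (4) gives $\Lambda\le4q$.

Under the additional assumption,
$$\mathrm{err}(h)-\mathrm{err}(h^*)\ge(1-2\beta)\Pr[h(x)\ne h^*(x)].$$
So $H[t]\subseteq B(qt)$ and $\Lambda\le2q$ for the second value of $q$. In both cases apply Theorem 4.2 with $v=1$. ∎

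For $\eta\le16\epsilon$ the bound is $O(L\ln(L/\delta))$, which contains Theorem 4.1 of [2]. For $\eta>16\epsilon$ it is $\tilde O(\eta^2\epsilon^{-2}\ln\frac1\delta)$, which is their Theorem 4.2. The last assertion gives their Theorem 4.3 on constant label noise.

**Note 3** The $q$ inside the logarithm is constant for a fixed level of label noise, and it comes only from the factor $\ln(2/w)$ in (1). The proof of Theorem 4.3 in [2] uses a sample size without this factor. With the corresponding sharp VC bound [12], for which $m(w,\gamma)=O(w^{-2}(v+\ln\frac1\gamma))$, our proof gives $O((1-2\beta)^{-2}L\ln(L/\delta))$ uniformly in $\beta$.

### 4.2 Linear Separators under the Uniform Distribution

Let $D$ be uniform on the unit sphere of $\mathbb R^d$, where $d\ge2$. Let $H$ consist of the functions $x\mapsto\mathrm{sign}(u\cdot x)$ for unit vectors $u$. This class has VC dimension $d$, and two hypotheses whose normals form an angle $\varphi$ disagree with probability $\varphi/\pi$.

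**Theorem 4.4** *Let $q=1+\eta/\epsilon$. For every oracle, with probability at least $1-\delta$, $A^2$ with the VC bound returns an $\epsilon$-optimal hypothesis after $O\big(q^2d\,(d\ln(qd)+\ln\frac L\delta)L\big)$ label requests. In particular, if $\eta\le\epsilon$, the number of requests is*
$$O\Big(d\Big(d\ln d+\ln\frac L\delta\Big)\ln\frac1\epsilon\Big).$$

*Proof:* Let $u^*$ be the normal of $h^*$, and put $\tau=\pi\rho$. If a hypothesis in $B(\rho)$ with normal $u$ differs from $h^*$ at $x$, then
$$|u^*\cdot x|\le|(u^*-u)\cdot x|\le\|u^*-u\|\le\tau,$$
since a chord is no longer than its arc.

We claim that this band has mass at most $2\tau\sqrt d$, and we may assume $\tau\le\frac12$. Write $x=g/\|g\|$ for a standard Gaussian vector $g=(g_1,g')$, where $g_1$ is the coordinate along $u^*$. In the band, $|g_1|\le\tau(|g_1|+\|g'\|)$, so $|g_1|\le2\tau\|g'\|$. The variable $|g_1|$ is independent of $g'$ and has density less than 1. The band therefore has mass at most $2\tau\,\mathbb E\|g'\|\le2\tau\sqrt d$.

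Hence $\Delta(B(\rho))\le2\pi\sqrt d\,\rho$, and (4) gives $\Lambda\le4\pi q\sqrt d$. Apply Theorem 4.2 with $v=d$. ∎

The parameter $\delta'$ in Theorem 4.4 of [2] is $\delta/(N(N+1))$ with $N$ of order at least $L$. So $\ln(L/\delta)=O(\ln(1/\delta'))$, and that theorem follows.

## 5 Conclusions, Discussion and Open Questions

All the speedups above have the same cause: a round of $A^2$ cannot continue once its intervals are narrower than $1/(4\Lambda)$. The geometry of the class and the form of the noise are needed only afterwards, to bound $\Lambda$.

Hanneke's general bound for $A^2$ [5] follows in the same way. Suppose that $\theta\ge1$ and $\Delta(B(\rho))\le\theta\rho$ for all $\rho>\eta+\epsilon$. Then (4) gives $\Lambda\le2\theta(1+\eta/\epsilon)$. Since also $\Lambda\le1/\epsilon$, Theorem 4.2 bounds the number of labels by
$$O\Big(\theta^2\Big(1+\frac{\eta^2}{\epsilon^2}\Big)\Big(v\ln\frac1\epsilon+\ln\frac1\delta\Big)\ln\frac1\epsilon\Big).$$

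These are bounds for $A^2$, and other algorithms do better. Dependence linear in $\theta$ is achieved in [4,7], and Hanneke [8] has removed such factors from the leading term altogether. We do not know whether that last result has a comparably short proof.

## A Standard Results

The following is the VC inequality [1, Theorem 4.3] combined with Sauer's lemma.

**Theorem A.1** *Let $H$ have VC dimension $v\ge1$, and let $\widehat{\mathrm{err}}$ be the empirical error on $n\ge v$ i.i.d. examples. For $0<\alpha<1$,*
$$\Pr\big[\exists h\in H:\ |\mathrm{err}(h)-\widehat{\mathrm{err}}(h)|\ge\alpha\big]\le4(2en/v)^v e^{-\alpha^2n/8}.$$

The VC bound of [2] returns the intervals $\widehat{\mathrm{err}}(h)\pm\alpha$, where $\alpha\in(0,1)$ solves
$$n=\frac{64}{\alpha^2}\Big(2v\ln\frac{12}\alpha+\ln\frac4\gamma\Big).$$
If there is no solution, we take the intervals to be $[0,1]$. Setting $\alpha=w/2$ gives (1).

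To check strong legality, put $b=\alpha^2n/64$. Since $ex\le e^x$ for all real $x$,
$$(2en/v)^v=\Big(\frac{128}{\alpha^2}\cdot\frac{eb}v\Big)^v\le\Big(\frac{12}\alpha\Big)^{2v}e^b\le e^{2b}.$$
The failure probability is therefore at most $4e^{-6b}\le4(\gamma/4)^6\le\gamma^2$.

## B Legality Alone Does Not Give Correctness

This appendix is not used in the proofs above. It shows that "strongly legal" cannot be replaced by "legal" in Theorem 3.1. The idea is that a subroutine can keep a round alive on exactly those samples on which it will err later.

**Proposition B.1** *For $\delta=\frac14$ there are a learning problem, a legal subroutine and an $\epsilon>0$ such that, with probability greater than $\frac12$, $A^2$ returns a hypothesis that is not $\epsilon$-optimal.*

*Proof:* Let $D$ be uniform on $[0,1]$ and let all labels be $+1$. For $a\in[0,1]$, let $h_a(x)=+1$ if and only if $x\ge a$. Then $\mathrm{err}(h_a)=a$ and $\Lambda=1$.

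For a sample with distinct instances $x_1,\dots,x_n$, put
$$z(S)=1-\sum_{j\le n}\frac{|\{i<j:x_i<x_j\}|}{j!}.$$
This maps the $n!$ orderings bijectively onto $\{1/n!,2/n!,\dots,1\}$. Under any i.i.d. law each value has probability at most $1/n!$, with equality if the instance distribution has no atoms. Extending $S$ can only lower $z$, and lowers it by less than $1/n!$. Without atoms, the limit of $z$ is uniform on $[0,1]$.

Let $c_k=\delta/(4k)$, so that $c_k-c_{k+1}=\delta_k/4$. On such a sample, with parameter $\delta_k$, the subroutine acts as follows.

- It *lies* if $n!\ge4/\delta_k$ and $c_{k+1}<z(S)\le c_k$. It then returns $[0,0]$ for $h_{x_1}$ and $[1,1]$ for all other hypotheses.
- Otherwise it *stalls*, returning $[0,1]$, if $z(S)\le c_k$ or $n!<12/\delta_k$.

On every remaining input it uses the VC bound. A lie has probability at most $\delta_k/2$, and $\delta_k/2+\delta_k^2\le\delta_k$, so the subroutine is legal.

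First run the algorithm with $\epsilon=0$. Until a lie occurs, $V$ is almost surely an initial segment of thresholds with $r>0$, and the run does not halt. A lie makes it return $h_{x_1}$, either at once or at the start of the next round.

Consider a round that starts with counter value $s$. Let $\ell=s+O(\ln s)$ be the first counter value at which its sample size would satisfy $n!\ge12/\delta_\ell$. From then on $n!\ge4/\delta_k$, and from the next pass on $n!\ge12/\delta_k$. Before $\ell$ the subroutine only stalls or lies. There are two possibilities at $\ell$.

- If $z(S)\le c_\ell$, the subroutine stalls until it lies. It does lie almost surely, since $z$ has a positive limit and $c_k\to0$. This case has probability at least $c_\ell-1/n!\ge c_{\ell+1}=\Omega(1/s)$.
- If $z(S)>c_\ell$, then $z$ stays above $c_{\ell+1}$, and the VC bound is used from the next pass on. If its intervals are correct, Lemma 4.1 ends the round within $O(\ln s)$ further passes.

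So, as long as there has been no lie and no wrong VC interval, round $i\ge2$ starts at $s=O(i\ln i)$ and lies with conditional probability $\Omega(1/(i\ln i))$. This series diverges, so almost surely a lie or a wrong VC interval eventually occurs. The latter has probability at most $\delta^2$, by the computation in Theorem 3.1.

With probability at least $15/16$, therefore, the run halts with a hypothesis of positive error. Each such finite run is unchanged for all sufficiently small $\epsilon>0$. Letting $\epsilon$ tend to $0$ proves the claim. ∎
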